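# Undecidability of Best-Response Contagion in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked coordination game, a population can remain at a status quo $B$ although an innovation $A$ pays more. The innovation is *contagious* if, on some network, best responses carry it from finitely many initial adopters to everyone. With two strategies, and with a third "bilingual" strategy, contagion has been characterized by explicit inequalities on the payoffs.

We prove that no effective characterization exists once a fixed, large number of extra strategies with arbitrary rational payoffs is allowed. No algorithm can distinguish games in which $A$ takes over an infinite network of bounded degree from games in which, on every network, the adopters of $A$ have total degree at most a constant times that of the seed. This holds for simultaneous updating and for updating one player at a time in a chosen order, and it does not rely on tie-breaking. It follows that one cannot compute whether a vanishing seed can remove the welfare loss of the status quo.

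## 1 Introduction

Many technologies and conventions are worth adopting only when one's contacts adopt them too. A superior product may therefore fail, or it may start in a small group and eventually reach everyone. Since the threshold models of Granovetter [9] and the local interaction games of Ellison [6], a main goal has been to tell these outcomes apart.

In the standard game, two neighbors earn $\alpha$ each if both use the innovation $A$. They earn $\beta\le\alpha$ if both use the status quo $B$, and a compatibility payoff $\gamma<\beta$ otherwise. Chen and Wu [3] showed that its Price of Anarchy is at most $\alpha(\alpha+\beta-2\gamma)/(\alpha\beta-\gamma^2)\le\alpha/\beta+1$. The all-$B$ equilibrium, whose ratio is $\alpha/\beta$, is thus nearly the worst one, and it matters whether the population can leave it. They also asked what happens when compatibility is offered through additional strategies.

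For two strategies, the possibility of leaving was settled by Morris [14]: strict best responses spread $A$ through some infinite network exactly when $\alpha>\beta$. Immorlica, Kleinberg, Mahdian and Wexler [11] studied a third strategy that adopts both technologies at a cost, and found that contagion need not be monotone in this cost. The closest work to ours is by Oyama and Takahashi [15]. They characterized contagion over all networks for the bilingual game, and gave a sufficient condition for supermodular games with any number of strategies.

A separate line of work proves hardness when the network is given. Choosing the best seed is NP-hard [13], convergence of asynchronous dynamics is hard to verify [12], and spatial games on a fixed lattice can simulate arbitrary computations [10]. These results do not apply when only the payoffs are given. A simulation that works on one network may be bypassed on another.

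We ask two questions about games with additional strategies:

- Can one tell from the payoffs whether the innovation is contagious?
- Can one compute how much welfare a small seed recovers on the most favorable network?

Both answers are negative. This is so for a fixed number of strategies and for any prescribed rational $\alpha\ge\beta>\gamma\ge0$, with $\alpha>\beta$ for the second question. The result covers the simultaneous dynamics of [14] and the sequential dynamics of [11], in which the order of moves may be chosen. The payoffs of the extra strategies are specially constructed. We make no claim about generic, supermodular or common-payoff games, or about random orders of moves.

The proof reduces from probabilistic automata. Its main difficulty is to control every network. A best response ignores the player's own past, and a strict best response always survives a few misbehaving neighbors, so errors could accumulate during a long computation. We make the error allowed at each step proportional to a signal that is used up in that step. The total error is then small, however long the computation runs.

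## 2 Game Setting

A *network* is a simple undirected graph $G=(V,E)$, finite or infinite, in which every degree $d_v$ is finite and positive. The *volume* of $X\subseteq V$ is $\operatorname{vol}(X)=\sum_{v\in X}d_v$.

All players have the same finite strategy set $S$, which contains $A$ and $B$. A player using $x$ receives $W(x,y)$ from each neighbor using $y$. If $\mu$ is the distribution of her neighbors' strategies, her *best responses* are the maximizers of $W(x,\mu)=\sum_yW(x,y)\mu(y)$.

Fix rational numbers $\alpha\ge\beta>\gamma\ge0$.

**Definition 1.** A rational matrix $W$ is an *extension* of $(\alpha,\beta,\gamma)$ if:

- $W(A,A)=\alpha$, $W(B,B)=\beta$ and $W(A,B)=W(B,A)=\gamma$;
- each of $A$ and $B$ is the unique best response to itself;
- $W(x,y)\le\beta$ whenever $y\ne A$.

Thus all-$A$ and all-$B$ are strict Nash equilibria, and $\alpha$ is the largest payoff. As in the bilingual game, the other entries may be negative, and $W(x,y)$ may differ from $W(y,x)$.

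**Definition 2.** A *run* starts with a finite *seed* $Z\subseteq V$ playing $A$ and all other players playing $B$. In a *simultaneous* run, every player at every step takes a best response to the previous profile. In a *sequential* run, at most one player does so at each step. Ties are broken arbitrarily.

For either kind of run, $A$ is *contagious* if some run on some infinite connected network has every player eventually playing $A$ forever.

The two kinds are related by a standard device from the study of threshold networks [2]. The *double cover* of $G$ has vertex set $V\times\{0,1\}$, with $(v,0)$ adjacent to $(w,1)$ whenever $vw\in E$.

**Lemma 1.** *Every simultaneous run on $G$ with seed $Z$ is reproduced by a sequential run on the double cover with seed $Z\times\{0,1\}$. The sequential run proceeds in finite rounds. After round $t$, copy $t\bmod 2$ shows the profile of time $t$.*

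*Proof.* At any time only finitely many players differ from $B$, because degrees are finite and $B$ is the unique best response to itself. Before round $t$, copy $t\bmod2$ is an independent set whose neighbors show the profile of time $t-1$. Let the finitely many members who need to change do so one by one. ∎

## 3 The Game of an Automaton

A *probabilistic automaton* has a finite state set $Q$, a finite alphabet $\Sigma$, a rational stochastic matrix $P_a$ for each letter $a$, a rational initial distribution $\pi$, and a set of accepting states. It accepts the word $a_1\cdots a_n$ with the probability that $\pi P_{a_1}\cdots P_{a_n}$ gives to this set. Its *value* is the supremum of these probabilities over all words.

We use one external result.

**Theorem 1 (Blondel and Canterini [1]).** *For some fixed numbers of states and letters, it is undecidable whether a given automaton accepts some word with probability greater than a given rational $\lambda\in[0,1]$.*

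We need a version with a gap. Such gaps go back to Condon and Lipton [4]. The amplification below follows Gimbert and Oualhadj [8] (see also [7]), and we include it to show that the size remains fixed.

**Lemma 2.** *For some fixed $Q$ and $\Sigma$, no algorithm distinguishes automata of value $1$ from automata of value at most $1/2$. We may assume a single initial state $q_0$ and a letter $\iota$ with $P_\iota=I$.*

*Proof.* Take an instance of Theorem 1, with acceptance probabilities $f(u)$. A *trial* on the word $u$ does one of two things, each with probability $1/2$. Either it runs the automaton and succeeds on acceptance, or it ignores $u$ and succeeds with probability $1-\lambda$. Its success probability $x(u)=(f(u)+1-\lambda)/2$ exceeds $1/2$ exactly when $f(u)>\lambda$.

Add two letters, one ending a trial and one ending a batch of trials. An unfinished trial at the end of a batch is discarded. The new automaton starts in a rejecting state and uses its first letter to toss a fair coin. On heads, it accepts if in some completed batch all trials succeeded. On tails, it accepts if in no completed batch all trials failed. This takes a fixed number of states.

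Let $p_j$ and $p_j'$ be the probabilities that all trials of batch $j$ succeed and that all fail. A nonempty word is accepted with probability
$$\tfrac12\Big(1-\prod_j(1-p_j)\Big)+\tfrac12\prod_j(1-p_j').$$
If $x(u)\le1/2$ for all $u$, then $p_j\le p'_j$, so this is at most $1/2$. If $x(u)>1/2$, use $2^r$ batches of $r$ trials on $u$. The probability then tends to $1$ as $r\to\infty$. Adding $\iota$ does not change the value. ∎

Fix an automaton as in Lemma 2. We use four *phases*, with arrows
$$1\to2,\qquad2\to3,\qquad3\to2,\qquad3\to4.$$
Every arrow changes parity. A dot in the name of a strategy stands for all possible values.

**Definition 3.** The *proper* strategies are $A$, $B$, the workers and the controllers. *Workers* come in three *roles* $L,M,H$:

- *registers* $L(i,a,q,q')$, with phase $i$, letter $a$, *source* $q\in Q$ and *target* $q'\in Q$, where $q=q_0$ if $i=1$;
- *mirrors* $M(i,q)$, with phase $i$ and state $q$;
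- *auditors* $H(i,a)$ with $i\le3$, and one final auditor $F=H(4,\iota)$.

For each role $R$, the set $C_R$ of *controllers* consists of $\mathrm{pre}_R$, $\mathrm{post}_R$, and a *signal* $\langle x\rangle$ for each $x\in R$.

Number all controllers $1,\dots,J$ so that, within each $C_R$, $\mathrm{pre}_R$ comes first and $\mathrm{post}_R$ last. Put $\rho=1/(8J)$. The $j$-th controller $c$ has *level* $\lambda_c=2\rho j\le1/4$.

The registers around an auditor will hold the distribution of the automaton's state, and the auditor will check each transition. A mirror reminds a register of her previous state. A signal tells a worker what to play next. The strategy $F$ certifies acceptance, and even a small share of $F$-neighbors makes $A$ attractive.

**Definition 4.** Each proper strategy $x$ *tolerates* a set $T(x)$ of proper strategies. A worker $x\in R$ tolerates $\mathrm{pre}_R$, $\mathrm{post}_R$ and $\langle x\rangle$. All other tolerated strategies are listed below.

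| $x$ | tolerates |
|---|---|
| $A$ | $A$, $B$, $F$, $M(4,\cdot)$, all controllers |
| $B$ | $B$, all auditors except $F$, all controllers |
| $c\in C_R$ | $A$, $B$, all of $R\setminus\{F\}$ |
| $L(1,a,q_0,q')$ | $B$ |
| $L(i,a,q,q')$, $i\ge2$ | $M(j,q)$ and $H(j,\cdot)$ for all $j\to i$ |
| $M(i,q)$ | $L(i,\cdot,\cdot,q)$ |
| $H(i,a)$, including $F$ | $B$, $L(i,a,\cdot,\cdot)$ |

Write $b_x(\mu)=1-\mu(T(x))$ for the share of neighbors that $x$ does not tolerate. Set
$$\delta=\frac1{300},\qquad K=\frac{4\cdot10^6}{\rho},\qquad\varepsilon=\frac1{1200\,|Q|^2K}.$$

**Definition 5.** The *rules* of a proper strategy $x$ are the following inequalities on $\mu$.

- **(R1)** If $x$ is a worker, $b_x(\mu)\le\varepsilon\mu(\langle x\rangle)$. Otherwise, $b_x(\mu)\le\varepsilon$.
- **(R2)** If $x=A$, then $\mu(A)+\mu(F)/\delta\ge3/5$. If $x=B$, then $\mu(B)\ge9/10$. If $x$ is a controller, then $\lambda_x-\varepsilon\le\mu(A)\le\lambda_x+\varepsilon$.
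- **(R3)** If $x$ has role $R$, then $\mu(C_R)\ge1/4$. For a register of phase at least $2$, also $\mu(M\cap T(x))\ge1/4$. For an auditor, also $1/4\le\mu(L\cap T(x))\le2/5$.
- **(R4)** If $x=H(i,a)$, then for all $q,q'$,
$$\mu(L(i,a,q,q'))\le P_a(q,q')\,\mu(L(i,a,q,\cdot))+\varepsilon\mu(\langle x\rangle).$$
- **(R5)** If $x=F$, then $\sum_{q\text{ accepting}}\mu(L(4,\iota,\cdot,q))\ge1/4$.

Since $\mu$ has total mass one, each single inequality can be written as $\ell(\mu)\ge0$, where the linear form $\ell$ is the larger side minus the smaller. For each proper $x$ and each of its forms $\ell$, add a strategy $g_{x,\ell}$, called a *guard*. No strategy tolerates a guard. This completes $S$, whose size depends only on $|Q|$ and $|\Sigma|$.

The rules will be necessary for a proper strategy to be a best response. The next conditions will be sufficient.

**Definition 6.** A distribution $\mu$ is *clean for* a proper strategy $x$ if $b_x(\mu)=0$ and the following holds.

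- If $x=B$, then $\mu(B)>9/10$.
- If $x=A$, then controllers have mass at most $1/3$, and either $\mu(A)\ge2/3$ or $\mu(F)\ge\delta$.
- If $x$ is a controller, then $\mu(A)=\lambda_x$.
- If $x$ has role $R$, then $\mu(C_R)=1/3$, $\mu(\langle x\rangle)>0$, and the remaining mass is placed as follows.
  - For a register of phase $1$, it is on $B$.
  - For another register, $1/3$ is on a single mirror and $1/3$ on a single auditor.
  - For a mirror, it is on a single register.
  - For an auditor, $1/3$ is on $B$ and $1/3$ on registers, so that (R4) holds strictly. If $x=F$, (R5) also holds strictly.

**Lemma 3.** *From the automaton one can compute an extension $W$ of $(\alpha,\beta,\gamma)$ on $S$ such that, for every proper $x$:*

1. *if $x$ is a best response to $\mu$, then $\mu$ satisfies the rules of $x$;*
2. *if $\mu$ is clean for $x$, then $x$ is the unique best response to $\mu$.*

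*Proof.* Let $\Lambda\ge1$ be a rational bound on the absolute values of all coefficients of the forms $\ell$, and put $\eta=\rho^2/(3\Lambda)$. Define payoffs, affine in $\mu$, by
$$
\begin{aligned}
U(A,\mu)&=2\mu(A)-1+10\mu(F)/\delta,\\
U(B,\mu)&=-\tfrac{\alpha-\beta}{\beta-\gamma}\,\mu(A),\\
U(c,\mu)&=2\lambda_c\mu(A)-\lambda_c^2&&\text{for controllers }c,\\
U(x,\mu)&=24\big(\mu(C_R)-\mu(A)-\tfrac14\big)+\mu(\langle x\rangle)-b_x(\mu)&&\text{for workers }x\in R,\\
U(g_{x,\ell},\mu)&=U(x,\mu)-\eta\,\ell(\mu).
\end{aligned}
$$
If $\ell(\mu)<0$, then $g_{x,\ell}$ beats $x$. This proves (1) for $U$.

Let $\mu$ be clean for $x$. All rules of $x$ hold strictly, so $x$ beats its own guards. We compare it with the other proper strategies, using $U(c,\mu)=\mu(A)^2-(\mu(A)-\lambda_c)^2$.

- If $x=B$, it earns $0$. Controllers earn at most $-4\rho^2$, while $A$ and the workers earn at most $-1$.
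- If $x$ is a controller, it earns $\lambda_x^2$. This exceeds the payoffs of $A$, $B$ and the other controllers by at least $4\rho^2$. Workers earn at most $-5$.
- If $x=A$ and $\mu(A)\ge2/3$, it earns at least $\mu(A)^2-1/9\ge1/3$. Controllers earn at most $\mu(A)^2-(5/12)^2$, while $B$ and the workers earn at most $0$.
- If $x=A$ and $\mu(F)\ge\delta$, it earns at least $9$. The others earn at most $3$.
- If $x$ is a worker, it earns more than $2$. Proper strategies outside its role earn at most $0$.

Each of these margins is at least $\rho^2>\eta\Lambda$, so $x$ also beats the guards of these strategies.

It remains to consider a worker $x'\ne x$ of the same role as $x$. Here $U(x,\mu)-U(x',\mu)>b_{x'}(\mu)$. We claim that every form $\ell$ of $x'$ satisfies $\ell(\mu)\ge-3\Lambda b_{x'}(\mu)$.

This is immediate if $b_{x'}(\mu)\ge1/3$, which is always the case for mirrors and auditors. Otherwise $x'$ is a register that tolerates all the non-controller neighbors. Then (R3) holds for $x'$, and (R1) fails by exactly $b_{x'}(\mu)$. The claim follows. Since $3\eta\Lambda<1$, the strategy $x$ beats $x'$ and all its guards. This proves (2) for $U$.

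Finally, put $W(x,y)=(\beta-\gamma)U(x,y)+\kappa(y)$, where $U(x,y)$ is the payoff against the point mass at $y$. This preserves best responses. Choose $\kappa(A)=\alpha-\beta+\gamma$ and $\kappa(B)=\beta$, which gives the required entries on $\{A,B\}$. Choose each other $\kappa(y)$ so that its column has maximum $\beta$. The point masses at $A$ and $B$ are clean for $A$ and $B$ respectively, so $W$ is an extension. ∎

## 4 Upper Bound for the Spread of the Innovation

We now show that $A$ cannot spread far if the value is at most $1/2$. Fix any network and any finite initial part of a sequential run. Let $s$ be the volume of the seed.

**Definition 7.** A player's *memory* is the last proper strategy she has played. An *event* is a move that changes her memory, and its *volume* is her degree.

An event of $v$ into $x$ has a *fault* on the edge $vw$ if the current strategy of $w$ is not in $T(x)$. If $x$ is a worker, the event *uses* one signal for each neighbor currently playing $\langle x\rangle$.

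Memory is only a tool of the analysis. Each player plays either her memory or a guard. By Lemma 3, the rules of $x$ hold at every event into $x$. In particular, at each event of $v$ at most $\varepsilon d_v$ neighbors are not tolerated.

Let $N_A,N_B,N_C,N_F$ be the total volumes of events into $A$, into $B$, into controllers and into $F$. Put $N=N_A+N_B+N_C$. Let $\varphi$ be the total number of faults, counted as pairs of an event and an edge. Let $\sigma$ be the total number of signals used.

We first show that all growth comes from $F$. The first step is the edge-counting argument behind Morris's threshold [14].

**Lemma 4.** $N+s\le K(s+N_F)$.

*Proof.* *Events into $A$.* By (R2), such an event of $v$ has $\mu(A)\ge11/20$ or $\mu(F)>\delta/20$. Let $N'$ be the volume of those with $\mu(F)>\delta/20$.

Only $A$ tolerates $F$. So at the previous event of $v$, at most $\varepsilon d_v\le\delta d_v/40$ neighbors had memory $F$, and initially none had. Hence at least $\delta d_v/40$ neighbors have had an event into $F$ since then. Summing gives $N'\le40N_F/\delta$.

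Count the edges that have exactly one endpoint with memory $A$. This count starts at no more than $s$. An event counted in $N'$ raises it by at most $d_v$, and any other event into $A$ lowers it by at least $d_v/10$. At an event into a strategy other than $A$, at most $(1/4+2\varepsilon)d_v\le d_v/2$ neighbors have memory $A$, so the count does not rise. Therefore $N_A-N'\le10(s+N')$, and
$$N_A+s\le\frac{440}{\delta}(s+N_F).$$

*Events into controllers.* At an event into $c$, the share of neighbors with memory $A$ lies in $[\lambda_c-\varepsilon,\lambda_c+2\varepsilon]$. At an event into $B$ or a worker it is at most $\varepsilon$. So, unless the player's previous event was into $A$, this share has changed by at least $\rho$ since that event. For a first event, we compare with the share $0$ before the seed was planted.

The total volume of changes to or from memory $A$, including the planting, is at most $2(N_A+s)$. Thus
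$$N_C\le N_A+\frac{2(N_A+s)}\rho\le\frac{3(N_A+s)}\rho.$$

*Events into $B$.* Those that are first events belong to the seed and have volume at most $s$. Those that follow an event into $A$ or a controller have volume at most $N_A+N_C$.

In the remaining case the previous event was into a worker. By (R3) and (R2), the share of neighbors whose memory is a controller has fallen from at least $1/4$ to at most $1/10$. These events therefore have volume at most $7N_C$. Hence $N_B\le s+N_A+8N_C$.

Altogether,
$$N+s\le2(N_A+s)+9N_C\le\frac{29}{\rho}(N_A+s)\le K(s+N_F).\qquad∎$$

The number of worker events may be arbitrarily large. Nevertheless there are few faults, because signals cannot be reused for free.

**Lemma 5.** $\varphi\le4\varepsilon N$ *and* $\sigma\le3N$.

*Proof.* Rule (R1) gives $\varphi\le\varepsilon(N+\sigma)$. Suppose that an event of $v$ into $x$ uses the signal of $w$.

If $v$ has had no earlier event since $w$ last acquired memory $\langle x\rangle$, charge the use to that event of $w$, on the edge $vw$. There are at most $N_C$ such charges.

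Otherwise, at the previous event of $v$, the player $w$ played $\langle x\rangle$ or a guard. That event was not into $x$, and the only other strategies tolerating $\langle x\rangle$ are $A$ and $B$. So it was into $A$ or $B$, or it had a fault on $vw$. Charge the use to that event, on the edge $vw$. There are at most $N_A+N_B+\varphi$ such charges.

Thus $\sigma\le N+\varphi$. Since $\varepsilon\le1/2$, both bounds follow. ∎

Next we show that workers seldom depart from the intended order of moves.

**Definition 8.** An event into a register $L(i,a,q,q')$ with $i\ge2$ is *irregular* unless the previous memory is one of the following:

- a register with target $q$ whose phase has parity opposite to $i$;
- a register with source $q$ whose phase has the same parity as $i$.

An event into an auditor of phase at least $2$ is *irregular* unless the previous memory is an auditor other than $F$. No other event is irregular.

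**Lemma 6.** *The irregular events have total volume at most $4\varphi$.*

*Proof.* Say that two proper strategies *fit* if at least one tolerates the other. The memories at the two ends of an edge fit initially. They also fit after any event at an endpoint that has no fault on this edge.

Consider the pairs of an event and an incident edge on which the memories did not fit just before the event. The preceding event at an end of that edge had a fault on it, so there are at most $\varphi$ such pairs. It suffices to find $d_v/4$ of them at each irregular event of a player $v$. Let $z$ be her previous memory.

By Definition 4, a strategy that fits a member of $C_R$ lies in $R\cup\{A,B\}$. Moreover, neither $A$ nor $B$ fits a mirror of phase at most $3$ or a register of phase at least $2$.

Suppose that the event is into $x=L(i,a,q,q')$ with $i\ge2$. Assume that $z$ fits both a member of $C_L$ and a mirror $M(j,q)$ with $j\to i$. Then $z$ is a register. If the mirror tolerates $z$, then $z$ has phase $j$ and target $q$. If $z$ tolerates the mirror, then $z$ has source $q$ and a phase that follows $j$. In neither case is the event irregular.

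So at an irregular event, $z$ fits no member of $C_L$, or no member of $M\cap T(x)$. By (R3), each of these sets is played by at least $d_v/4$ neighbors.

Suppose instead that the event is into an auditor $x$ of phase $i\ge2$. If $z$ fits both a member of $C_H$ and a member of $L\cap T(x)$, then $z$ is an auditor. Further, $z=F$ would force $i=4$ and so $x=z$, which is impossible at an event. The event is then not irregular, and we conclude by (R3) as before. ∎

**Lemma 7.** *If the automaton has value at most $1/2$, then $N_F\le124\varphi+20|Q|^2\varepsilon\sigma$.*

*Proof.* From an event of $v$ into $F$, follow the events of $v$ backward until reaching one that is irregular or has phase $1$. Call these events a *chain*. They are all into auditors, and only the latest is into $F$. Distinct chains are therefore disjoint. By Lemma 6, chains that begin with an irregular event contribute at most $4\varphi$ to $N_F$.

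Consider any other chain. Let its events occur at steps $t_1<\dots<t_r$, into $H(i_m,a_m)$, where $i_1=1$. Let the $m$-th event use $\sigma_m$ signals. Let $y_m(q)$ be the number of neighbors playing $L(i_m,a_m,\cdot,q)$ at step $t_m$.

Call a neighbor $w$ *stray* in $[t_m,t_{m+1})$ if, during this interval, there is a fault on $vw$ or $w$ has an irregular event. Let $h_m$ be the number of stray neighbors.

*Claim.* Suppose that $w$ is not stray and plays $L(i_{m+1},a_{m+1},q,q')$ at step $t_{m+1}$. If $i_{m+1}=i_m$, then $w$ is counted in $y_m(q')$. Otherwise $w$ is counted in $y_m(q)$.

Since there is no fault on $vw$ at $t_m$, the player $w$ then plays her memory, and it is tolerated by $H(i_m,a_m)$. If she has no event in the interval, she plays the same register at both steps. The phases are then equal and the claim holds.

Suppose she has events in the interval. Each is into a strategy that tolerates $H(i_m,a_m)$. If that strategy is a register, its phase $j$ satisfies $i_m\to j$. Since the event is not irregular, her previous memory is then also a register.

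Her last event is into a register, so by backward induction all of them are. Their phases all have parity opposite to $i_m$, and in particular $i_{m+1}\ne i_m$. Her strategy at $t_m$ is a register too, and it has phase $i_m$ because it is tolerated. Definition 8 now shows that all the registers she adopts have source $q$, and that her register at $t_m$ has target $q$. This proves the claim.

Regard $y_m$ as a row vector. The claim and (R4) give, coordinatewise,
$$y_{m+1}\le y_mP^{(m)}+e_m,\qquad e_m\ge0,\qquad\|e_m\|_1\le h_m+|Q|^2\varepsilon\sigma_{m+1}.$$
Here $P^{(m)}=I$ if $i_{m+1}=i_m$, and $P^{(m)}=P_{a_{m+1}}$ otherwise. Registers of phase $1$ have source $q_0$, so (R3) and (R4) also give
$$y_1\le\tfrac25d_v\,\mathbf 1_{q_0}P_{a_1}+e_0,\qquad e_0\ge0,\qquad\|e_0\|_1\le|Q|^2\varepsilon\sigma_1.$$

Stochastic matrices preserve the mass of nonnegative vectors, and every word is accepted with probability at most $1/2$. Hence the mass of $y_r$ on accepting states is at most $d_v/5+\sum_m\|e_m\|_1$. By (R5) it is at least $d_v/4$. Therefore
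$$d_v\le20\sum_mh_m+20|Q|^2\varepsilon\sum_m\sigma_m.$$

Now sum over the chains. A fault accounts for at most two stray neighbors, one for each endpoint of its edge. An irregular event of $w$ accounts for at most $d_w$. By Lemma 6, the numbers $h_m$ add up to at most $6\varphi$. So $N_F\le4\varphi+120\varphi+20|Q|^2\varepsilon\sigma$. ∎

These estimates combine into the upper bound.

**Theorem 2.** *Suppose that the automaton has value at most $1/2$. In every sequential or simultaneous run on every network, the players who ever play $A$ have volume at most $4K\operatorname{vol}(Z)$.*

*Proof.* For a finite part of a sequential run, Lemmas 5 and 7 give
$$N_F\le556\,|Q|^2\varepsilon N\le\frac N{2K}.$$
By Lemma 4, $N+s\le Ks+N/2$. Hence $N_A+s\le N+s\le2Ks$. The left side bounds the volume of the players who have played $A$, and the right side does not depend on the length of the run. For a simultaneous run, apply Lemma 1, which doubles the volume of the seed. ∎

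## 5 Contagion and the Main Theorem

**Proposition 1.** *Suppose that the automaton has value $1$. For each kind of run, $A$ is contagious on a network of bounded degree, through a run in which every revising player has a unique best response. There are also finite networks in which a seed holding an arbitrarily small share of the volume leads to the all-$A$ profile.*

*Proof.* It suffices to treat simultaneous runs. For sequential runs, apply Lemma 1 and take a component of the double cover.

Choose a word accepted with probability greater than $3/4$. Append copies of $\iota$ to obtain $a_1\cdots a_n$, with $n\ge4$ even and $a_n=\iota$. Give its letters the phases
$$(i_1,\dots,i_n)=(1,2,3,2,3,\dots,2,3,4).$$
Let $\omega=(q_0,\dots,q_n)$ range over the state sequences that have positive probability $p_\omega$ on this word.

*Groups.* We first describe a weighted graph whose vertices are *groups* of players. It is an infinite sequence of identical *modules*, each with three parts.

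- **A clock.** There are groups $D_0,\dots,D_{2n+1}$. The edge $D_{t-1}D_t$ has weight $150\cdot3^{-t}$. The *root* $D_0$ has a loop of weight $200$. Write $D_0^+$ for the root of the next module.

- **Worker groups.** There is one group $\mathsf H$, and there are two groups $\mathsf L_\omega,\mathsf M_\omega$ for each $\omega$. The edges $\mathsf H\mathsf L_\omega$ and $\mathsf L_\omega\mathsf M_\omega$ have weight $p_\omega$. The edge $\mathsf HD_0^+$ has weight $1$. Each worker group $X$ has a role $R$, a number $u_X$, a delay $e$, and intended strategies $x_1,\dots,x_n$:

| $X$ | $R$ | $u_X$ | $e$ | $x_m$ |
|---|---|---|---|---|
| $\mathsf L_\omega$ | $L$ | $p_\omega$ | $0$ | $L(i_m,a_m,q_{m-1},q_m)$ |
| $\mathsf M_\omega$ | $M$ | $p_\omega/2$ | $1$ | $M(i_m,q_m)$ |
| $\mathsf H$ | $H$ | $1$ | $1$ | $H(i_m,a_m)$ |

- **Controller groups.** Put $\xi=3^{-2n}/n$. Each worker group $X$ is joined to groups $(X,1),\dots,(X,n)$ with weight $\xi u_X$ each, and to a group $(X,0)$ with weight $(1-n\xi)u_X$. This edge is one third of the total weight of the controller group. The rest is divided in the following shares of that total, where coinciding edges are added:

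| group | $D_e$ | $D_{2m+e-2}$ | $D_{2m+e}$ | $D_0^+$ |
|---|---|---|---|---|
| $(X,0)$ | $\lambda_{\mathrm{pre}_R}$ | none | none | $\frac23-\lambda_{\mathrm{pre}_R}$ |
| $(X,m)$, $m\ge1$ | $\lambda_{\mathrm{pre}_R}$ | $\lambda_{\langle x_m\rangle}-\lambda_{\mathrm{pre}_R}$ | $\lambda_{\mathrm{post}_R}-\lambda_{\langle x_m\rangle}$ | $\frac23-\lambda_{\mathrm{post}_R}$ |

*The network.* The weights take finitely many rational values. Scale them to even integers, and replace each group by a copy of $\mathbb Z_r$, with $r$ larger than all the weights. Replace an edge of weight $w$ by a $w$-regular bipartite graph, and a loop of weight $w$ by a connected $w$-regular circulant graph.

The result is a simple connected network of bounded degree. The share of a player's neighbors that lie in a given group equals the corresponding share of weight. We continue to calculate with the unscaled weights.

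Each worker group has one third of its weight on its controller groups. The numbers $u_X$ sum to $5/2$, so the controller groups of a module put total weight $5$ on clock groups, including $D_0^+$. At most $5n\xi=15\cdot3^{-2n-1}$ of this goes to groups $D_t$ with $t\ge2$. We obtain two facts.

- **(a)** For $t\ge1$, the group $D_t$ has more than $2/3$ of its weight on $D_{t-1}$, and less than $1/10$ on controller groups.
- **(b)** A root has total weight between $200$ and $261$. More than $2/3$ of it is on itself, and less than $1/10$ is on the preceding module. If there is a preceding module, its group $\mathsf H$ has a share of at least $\delta$.

*The run.* The seed is the first root. In each module, measure time from the moment its root adopts $A$. We claim that every group plays $B$ until it starts on the following timetable.

1. $D_t$ plays $A$ from time $t$ on, and $D_0^+$ plays $A$ from time $2n+2$ on.
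2. A worker group plays $x_m$ at times $2m+e$ and $2m+e+1$. It plays $A$ from time $2n+e+2$ on.
3. The group $(X,m)$ plays $\mathrm{pre}_R$ from time $e+1$. If $m\ge1$, this is superseded by $\langle x_m\rangle$ at times $2m+e-1$ and $2m+e$, and then by $\mathrm{post}_R$. Finally, the group plays $A$ from time $2n+2$ on if $X=\mathsf H$, and from time $2n+3$ on otherwise.

By Lemma 3 and induction on time, it suffices to check that each prescribed strategy answers a neighborhood that is clean for it.

*Clock groups.* Until it is triggered, a clock group sees only $B$, controllers and auditors other than $F$. By (a) and (b), this is clean for $B$. It is triggered by $D_{t-1}$ playing $A$ or, for a root, by the preceding $\mathsf H$ playing $F$. From then on it sees only $A$, $B$, $F$ and controllers. By (a) and (b), these neighborhoods are clean for $A$.

*Controller groups.* Before time $e$ they see only $B$. Afterwards, until their final switch, they see $A$, $B$ and workers of their role other than $F$. By the second table, the share of $A$ is exactly the level of the controller prescribed for the next step.

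*Worker groups.* Before time $e+1$ they see only $B$. At times $2m+e-1$ and $2m+e$, their controller groups play $\langle x_m\rangle$, $\mathrm{pre}_R$ or $\mathrm{post}_R$, and $\langle x_m\rangle$ is present. At these times:

- $\mathsf L_\omega$ sees the mirror and the auditor of step $m-1$, or $B$ if $m=1$;
- $\mathsf M_\omega$ sees its register of step $m$;
- $\mathsf H$ sees $B$ on $D_0^+$, and sees $L(i_m,a_m,q,q')$ with share $\frac13\Pr(q_{m-1}=q,\ q_m=q')$.

By the Markov property, (R4) holds with equality when its positive signal term is omitted, so it holds strictly. For $m=n$, the accepting share exceeds $\frac13\cdot\frac34=\frac14$. These neighborhoods are therefore clean for $x_m$.

*The final switches.* At times $2n+1$ and $2n+2$, the group $\mathsf H$ plays $F$ and all mirrors have phase $4$. The groups $\mathsf L_\omega$ and $(\mathsf H,m)$ then see $F$ with share $1/3$. At time $2n+2$, the group $\mathsf H$, the mirror groups and the other controller groups see $A$ with share at least $2/3$. All these neighborhoods contain only strategies tolerated by $A$, with at most $1/3$ on controllers. They are clean for $A$. From time $2n+3$ on, the worker and controller groups see only $A$.

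This proves the timetable, so the modules adopt $A$ one after another. For finite networks, keep any number of modules together with the next root, and delete everything else. Facts (a) and (b) still hold, the run ends at all-$A$, and the seed's share of the volume tends to $0$. ∎

Lemmas 2 and 3, Theorem 2 and Proposition 1 now give our result.

**Theorem 3 (Main Theorem).** *There are constants $k$ and $C$ such that the following holds for all rational $\alpha\ge\beta>\gamma\ge0$. No algorithm, given an extension of $(\alpha,\beta,\gamma)$ with $k$ strategies, distinguishes between these two cases:*

1. *For both simultaneous and sequential runs, $A$ is contagious on a network of bounded degree, through unique best responses.*
2. *In every simultaneous or sequential run on every network, the players who ever play $A$ have volume at most $C$ times that of the seed.*

*In particular, contagion is undecidable for each kind of run.*

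*Proof.* Apply Lemma 3 to the automata of Lemma 2. The numbers $k=|S|$ and $C=4K$ depend only on the fixed sets $Q$ and $\Sigma$. Value $1$ gives case 1 by Proposition 1. Value at most $1/2$ gives case 2 by Theorem 2. ∎

**Remark 1.** Any finite Boolean combination of polynomial inequalities with rational coefficients can be evaluated on a rational matrix. So no such formula describes the contagious games with $k$ strategies, in contrast with the two-strategy and bilingual games.

We now return to social welfare. On a finite network, let $SW$ be the sum of all payoffs. Its optimum is $OPT=\alpha\operatorname{vol}(V)$. Fix either kind of run. Let $r(\theta)$ be the supremum of $SW/OPT$ over all finite networks and all Nash equilibria reached from seeds of volume at most $\theta\operatorname{vol}(V)$. The *residual price* is $1/\lim_{\theta\to0}r(\theta)$. It measures the loss that remains when the network and a vanishing seed are chosen as well as possible.

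**Corollary 1.** *Let $\alpha>\beta$. No algorithm distinguishes the $k$-strategy extensions of residual price $1$ from those of residual price $\alpha/\beta$.*

*Proof.* If the automaton has value $1$, Proposition 1 gives $r(\theta)=1$ for all $\theta>0$.

Suppose that the value is at most $1/2$. A payoff above $\beta$ can come only from a neighbor playing $A$. Theorem 2 therefore gives
$$SW\le\big(\beta+(\alpha-\beta)C\theta\big)\operatorname{vol}(V).$$
The empty seed gives $r(\theta)\ge\beta/\alpha$. Hence $r(\theta)\to\beta/\alpha$. ∎

**Corollary 2.** *Consider the $k$-strategy extensions for which some run on a finite network brings $A$ to more than $C$ times the volume of its seed. The size of the smallest such network is not bounded by any computable function of the payoffs.*

*Proof.* Given such a bound, we could examine all networks up to that size, all seeds and all runs, recording which players have played $A$. This is a finite search. By Theorem 2 and Proposition 1, it would distinguish the two cases of Lemma 2. ∎

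## 6 Conclusion

We studied whether an innovation can displace the status quo on some network when players have additional strategies. With two strategies, and in the bilingual game, the answer can be read from the payoffs. With a fixed larger number of strategies it is undecidable, for simultaneous updating and for a chosen sequential order. Whether a vanishing seed can remove the welfare loss $\alpha/\beta$ is undecidable as well.

Our $k$ is large and we have not tried to reduce it, so the smallest undecidable size remains open. Rule (R1) depends on exact equalities among payoffs, which leaves open whether contagion can be decided for generic games. Further questions concern random orders of moves, and games in which the two ends of an edge always receive the same payoff, a class whose computational aspects on given networks have recently been studied [5].
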